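# The Price of a Sparse C-graph: Congruence Edges versus Proof DAG Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** To produce small proofs, a congruence closure procedure can retain redundant edges in a *c-graph* and search that graph when a query arrives. There may be quadratically many congruence edges, so the practical algorithm of Flatt, Coward, Willsey, Tatlock and Panchekha keeps only linearly many. We determine what such a limit costs in *DAG size*, the number of distinct input equalities in a proof. We consider instances with $n$ equalities and distinct subterms in total, over symbols of arity at most two, and require the congruence edges to be chosen before the query.

For fixed $0<\beta<1$, the best choice of $n^{1+\beta}$ congruence edges inflates the optimal DAG size by a worst-case factor of $n^{\gamma(\beta)}$, up to polylogarithmic factors, where
$$\gamma(\beta)=\max_{t=1,2,\dots}\left(\frac{t}{t+1}-\frac{t\beta}{2}\right).$$
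This curve has a corner at the reciprocal of every triangular number greater than one. With $10n$ edges the factor is $n^{1-o(1)}$, nearly the trivial guarantee of a spanning forest. A polylogarithmic factor requires $n^2/\mathrm{polylog}\,n$ edges. The lower bound is unconditional and applies to every method of extracting proofs from the stored graph. The matching upper bound shows that a good set of edges exists, but does not find it efficiently.

## I. Introduction

SMT solvers and equality saturation engines [11] use congruence closure [2], [3] to decide whether two terms are equal. Their clients often need to know which input equalities were responsible. The number of such equalities, the *DAG size* of the proof, is the size of the conflict set in an SMT solver. Minimizing it is NP-hard [5].

The classical procedure [4] records a spanning forest, which fixes one proof for each query. Flatt et al. [1] obtain smaller proofs by recording a *c-graph*, which contains every input equality together with redundant congruence edges. They give three ways to extract a proof from it: an integer linear program, the TreeOpt algorithm, and a greedy algorithm. All three become more expensive as congruence edges are added. The $O(n\log n)$ bound for the greedy algorithm depends on keeping linearly many, and the implementation stops at ten per input equality.

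This limit raises a question that comes before any question about extraction. *Does a sparse c-graph still contain small proofs?* Graph spanners suggest that it should. DAG size is a metric on each equivalence class, and any metric on $n$ points is approximated within $O(\log n)$ by $O(n)$ of its pairs [8]. A congruence edge, however, is usable only if the graph also proves that its arguments are equal. We show that this dependence changes the answer completely.

Call the *stretch* of a c-graph the largest ratio, over all queries, between the smallest proof it contains and the smallest proof that exists. Let $\sigma(n,m)$ be the best stretch that $m$ congruence edges can guarantee on instances of size at most $n$. Subterms are shared and arities are at most two; Section III gives the definitions. Throughout, $\lambda=\lceil\log_2 n\rceil$, and for $K\ge2$,
$$\Phi(n,K)=\max_{t=0,1,2,\dots}\; n^{t/(t+1)}K^{-t/2}.$$

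**Theorem 1.** *For all sufficiently large $n$:*

*(a) $\sigma(n,Kn)\ge\Phi(n,K\lambda^{25})$ for every $K\ge1$;*

*(b) $\sigma(n,K\lambda^{7}n)\le\Phi(n,K)$ for every $K\ge2$.*

The two bounds differ only by a polylogarithmic factor in the number of edges. We have not optimized its exponent. Part (a) implies that, on some instances, every choice of $10n$ congruence edges has stretch at least $n/2^{O(\sqrt{\log n\log\log n})}$. Neither a better selection rule nor an exact solution of the integer program on the stored graph can avoid this loss.

Section II reviews earlier work, and Section III states the problem. Section IV constructs the hard instances, and Section V proves the matching upper bound. Section VI evaluates the bounds at particular budgets.

## II. Background and Related Work

Consider the equalities $a=b$, $b=c$ and $a=c$, and the terms $f(a)$, $f(b)$ and $f(c)$. Suppose we keep all three equalities, but only the congruence edges $\{f(a),f(b)\}$ and $\{f(b),f(c)\}$. We can still prove $f(a)=f(c)$, but the proof passes through $f(b)$ and uses two equalities. With the third congruence edge, the single equality $a=c$ would suffice. Dropping that edge has doubled the DAG size.

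***Proof Forests and C-graphs.*** The proof forest of Nieuwenhuis and Oliveras [4] remains in use in new solvers [7]. Fellner, Fontaine and Woltzenlogel Paleo [5] proved that deciding whether a small conflict set exists is NP-complete. The closest work to ours is [1], from which we take c-graphs and the DAG size measure. Andreotti, Barbosa and Flatt [6] carried that approach to cvc5. These papers study how to find a small proof. To our knowledge, no nontrivial bound was known, in either direction, on how much DAG size is lost by limiting the congruence edges. NP-hardness gives no such bound, since our edges may be chosen with unlimited computation.

***Spanners.*** Our upper bound uses the greedy spanner of Althöfer et al. [8] as a subroutine, together with the relabel-the-smaller-class rule of fast congruence closure [3], [4]. Our lower bound borrows a counting idea from spanner lower bounds such as [9]: if many queries have nearly disjoint witnesses, a sparse graph must damage most of them. It also uses a standard random expansion property, in the spirit of [10]. The main work is to fit the witnesses into few terms, to make repairing them expensive, and to make these expenses multiply.

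## III. Sparse C-graphs

**Definition 1.** An *instance* consists of a finite set $U$ of ground terms, closed under subterms, and a set $E$ of equalities between terms of $U$. Function symbols have arity at most two. The *size* of the instance is $|U|+|E|$.

**Definition 2.** A *congruence edge* is a pair of distinct terms of $U$ with the same head symbol. A *c-graph* consists of all of $E$ and a set $H$ of congruence edges. For $S\subseteq E$, let $\sim_{S,H}$ be the least equivalence relation on $U$ that contains $S$ and relates the ends of an edge of $H$ whenever it relates all their corresponding arguments.

This is the e-connectedness of [1], except that [1] records one edge per argument, which changes counts by at most a factor of two. Call an edge of $H$ *active* if its corresponding arguments are related. Two terms are related exactly when a path of equalities from $S$ and active edges joins them.

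When $H$ contains every congruence edge, we write $\equiv_S$. Then $u\equiv_S v$ exactly when $S$ entails $u=v$ [2].

**Definition 3.** A *query* is a pair of distinct terms with $u\equiv_E v$. Put
$$\mathrm{dag}(u,v)=\min\{|S|:u\equiv_S v\},\qquad \mathrm{dag}_H(u,v)=\min\{|S|:u\sim_{S,H}v\},$$
where $\min\emptyset=\infty$. The *stretch* of $H$ is the least $\alpha\ge1$ such that $\mathrm{dag}_H\le\alpha\cdot\mathrm{dag}$ on all queries.

**Definition 4 (The Sparse C-graph Problem).** Given an instance and a budget $m$, choose at most $m$ congruence edges so as to minimize the stretch. We write $\sigma(n,m)$ for the largest optimum over instances of size at most $n$.

One run of congruence closure on $E$ merges classes along fewer than $n$ edges, and those edges prove every query. Hence $\sigma(n,n)\le n$. At the other extreme, $\sigma(n,n^2)=1$.

One set $H$ must serve all queries. For a single query known in advance, the fewer than $n$ congruence edges of an optimal proof would suffice.

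## IV. Instances Without Good Sparse C-graphs

We prove a slightly stronger form of Theorem 1(a). It shows that even a list of likely queries, supplied in advance, does not help.

**Theorem 2.** *Let $n$ be sufficiently large, let $K\ge1$, and let $t\ge1$ be an integer with $(K\lambda^{21})^{t(t+1)/2}\le n$. There are an instance of size at most $n$ and a nonempty list of queries with the following property. For every set $H$ of at most $Kn$ congruence edges, at least $7/8$ of the listed queries satisfy*
$$\mathrm{dag}_H(u,v)\ \ge\ n^{t/(t+1)}(K\lambda^{25})^{-t/2}\cdot\mathrm{dag}(u,v).$$

To deduce Theorem 1(a), compare consecutive terms in the definition of $\Phi$:
$$\text{if } t\ge1 \text{ attains the maximum in }\Phi(n,K),\text{ then } K^{t(t+1)/2}\le n. \tag{1}$$
So Theorem 2 applies to a maximizer $t$ for $\Phi(n,K\lambda^{25})$, unless $t=0$, in which case the claim is trivial.

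The instance is a pipeline of $t$ stages. A stage receives equations called *keys*. It copies each key to a block of $s$ indices, expands each index into $P$ equations called *routes*, and outputs their conjunction. The routes share their terms heavily, so there are more routes than the c-graph has edges. A missing route can be bypassed only with help from other routes, and bypassing most routes of a block will require about $s$ keys. Each stage therefore multiplies the cost by about $s$.

The c-graph can still keep a few outputs cheap by storing all their edges. To stop these from helping later, we shrink the blocks by a factor of about $K$ at each stage. The product of the shrinking block sizes gives the function $\Phi$.

### A. Parameters

Put
$$N=\lfloor n/\lambda^7\rfloor,\quad q=\lambda^4,\quad r=6\lambda,\quad D=K\lambda^{21},\quad B=n^{1/(t+1)}D^{t/2},\quad F=n/B.$$
Let $P=q^h$ be the least power of $q$ that is at least $K\lambda^8$. Then $P<K\lambda^{12}=D/\lambda^9$. The hypothesis of Theorem 2 gives $D\le n$, $B\ge D^t$, and $t,h\le\lambda$. For $1\le i\le t$, put
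$$s_i=\lceil B/D^i\rceil,\qquad Q_i=\lfloor N/s_i\rfloor,$$
and let $Q_0=\lceil F\rceil$ and $W=s_1P$.

Each $B/D^i$ is at least $1$, and their product is $F$. Therefore
$$\prod_{i=1}^t s_i\ge F\ge1,\qquad s_i\le\frac{2s_{i-1}}{D}\ \ (i\ge2),\qquad s_i\ge2\ \ (i<t), \tag{2}$$
and
$$Q_0W\le 2F\cdot\frac{2B}{D}\cdot P\le\frac{4n}{\lambda^9}\le\frac{N}{100\lambda}. \tag{3}$$
In particular, $Q_0\le Q_1\le\dots\le Q_t\le N$.

### B. Two Random Objects

Take permutations $\pi_{\ell,a}$ and $\rho_{\ell,a}$ of $[N]$, for $1\le\ell\le h$ and $a\in[q]$. For a word $w=a_1\cdots a_\ell$, write $\pi_w=\pi_{\ell,a_\ell}\circ\dots\circ\pi_{1,a_1}$, and define $\rho_w$ likewise.

A *route from $x$* is a pair $(x,w)$ with $x\in[N]$ and $w\in[q]^h$. Its *left end* is $\pi_w(x)$ and its *right end* is $\rho_w(x)$. Two distinct routes *touch* if they have the same left end or the same right end. Every point is the left end of exactly $P$ routes and the right end of exactly $P$ routes.

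Given $I\subseteq[N]$, an index $x\in I$ is *crowded in $I$* if at least $P/2$ of its routes touch a route from $I$.

**Lemma 1.** *The permutations can be chosen so that:*

*(i) for any set of $m$ pairs in $[N]^2$, at most $m+2P^2$ routes have their pair of ends in that set;*

*(ii) if $I$ is a union of at most $j$ intervals and $|I|P\le N/(100\lambda)$, then at most $j$ indices are crowded in $I$.*

*Proof.* Choose all permutations independently and uniformly.

(i) Distinct routes with the same word have different ends. If their words differ, consider the last position at which they do. Two independent permutations are applied there, and the same permutations are applied afterwards. So the left ends agree with probability $1/N$, and independently so do the right ends. The expected number of routes that share both ends with another route is thus at most $(NP)^2/N^2=P^2$. With probability at least $1/2$ there are at most $2P^2$ of them, which gives (i).

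(ii) The case $j=0$ is trivial. Fix $j\ge1$ and $I$, and put $\delta=1/(100\lambda)$. Consider one side, say the left. A *walk* of length $\ell$ is a pair $(x,w)\in I\times[q]^\ell$, and it ends at $\pi_w(x)$. It *collides* if another walk of that length has the same end. It *newly collides* if it collides and its prefix of length $\ell-1$ does not.

Walks of length $0$ do not collide, and all extensions of a colliding walk collide. A crowded index has at least $P/4$ colliding walks of length $h$ on one of the two sides. On that side, for some $\ell$, it therefore has at least $q^\ell/(4h)$ newly colliding walks of length $\ell$. If more than $j$ indices are crowded, then some set $Y\subseteq I$ of $y=\lceil j/(2h)\rceil$ indices has this property for the same side and the same $\ell$.

Fix the side, $\ell$ and $Y$, and condition on the permutations of the layers before $\ell$. Consider the values $\pi_{\ell,a}(z)$, where $a\in[q]$ and $z$ is the end of a walk of length $\ell-1$. There are at most $|I|P\le\delta N$ of them. *Mark* a value if $z$ is the end of a noncolliding walk from $Y$. At most $yq^\ell$ values are marked. The newly colliding walks from $Y$ correspond one-to-one to the marked values that coincide with another value.

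Reveal the unmarked values first, and then the marked values one at a time. Each marked value repeats an earlier value with conditional probability at most $\delta N/(N-\delta N)\le2\delta$. In any group of two or more equal values, at least half of the marked members are repeats. So the event we are bounding requires at least $\mu=yq^\ell/(8h)$ repeats. Its probability is at most
$$\binom{yq^\ell}{\lceil\mu\rceil}(2\delta)^{\lceil\mu\rceil}\le(16eh\delta)^{\lceil\mu\rceil}\le2^{-\mu}\le2^{-j\lambda^2/16}.$$
There are at most $N^{2j}$ choices of $I$, at most $N^j$ choices of $Y$, and $2h$ choices of side and length. Hence (ii) fails with probability at most $\sum_{j\ge1}2\lambda\,2^{3\lambda j-j\lambda^2/16}<1/4$. ∎

The second object connects consecutive stages.

**Lemma 2.** *For any positive integers $Q,Q'\le n$, there are $Q$ lists, each with $r$ entries from $[Q']$, such that the following holds. For every $A\subseteq[Q']$ with $|A|\le Q'/8$, at most $|A|$ lists have at least half of their entries in $A$.*

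*Proof.* Choose all entries independently and uniformly. A given list has at least half of its entries in a given $A$ with probability at most $2^r8^{-r/2}\le n^{-3}$. A union bound over sets of size $a$ and choices of $a+1$ lists bounds the failure probability by $\sum_{a\ge0}n^{2a+1}n^{-3(a+1)}<1$. ∎

### C. The Instance

A *signal* is an ordered pair $(p,p')$ of distinct terms. It *holds* under a relation if its two terms are related. We use one binary symbol $\langle\cdot,\cdot\rangle$ and write tuples by nesting it. The *conjunction* of signals $(p_1,p_1'),\dots,(p_k,p_k')$ is the signal
$$\bigl(\langle p_1,\dots,p_k\rangle,\ \langle p_1',\dots,p_k'\rangle\bigr).$$

No side of any equality will have the pairing symbol at its head. A pairing term can then be joined only to other pairing terms, and only by active congruence edges. Hence, under any $\sim_{S,H}$, a conjunction holds only if all its members hold. Under $\equiv_S$ the converse is also true.

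**Stage 0** consists of $Q_0$ disjoint paths, each made of $W$ equalities between fresh constants. The two ends of each path form an *output* of stage 0.

**Stage $i$**, for $1\le i\le t$, has its own constants and unary symbols. It is built in five steps.

1. *Keys.* Take $Q_i$ lists over $[Q_{i-1}]$ from Lemma 2. Key $j$ is the conjunction of the outputs of stage $i-1$ named in list $j$. Its *block* is the interval $\{(j-1)s_i+1,\dots,js_i\}$.

2. *Copies.* Introduce constants $L_{\ell,x}$ and $R_{\ell,x}$ for $0\le\ell\le h$ and $x\in[N]$. For each $x$ in the block of a key $(p,p')$, take a fresh symbol $g_x$ and add
$$g_x(p)=L_{0,x},\qquad g_x(p')=R_{0,x}.$$

3. *Routes.* For $1\le\ell\le h$ and $a\in[q]$, take a fresh symbol $f_{\ell,a}$. For every $x\in[N]$, add
$$f_{\ell,a}(L_{\ell-1,x})=L_{\ell,\pi_{\ell,a}(x)},\qquad f_{\ell,a}(R_{\ell-1,x})=R_{\ell,\rho_{\ell,a}(x)}.$$
The signal of the route $(x,w)$ is $(L_{h,\pi_w(x)},R_{h,\rho_w(x)})$.

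4. *Checks.* Put $\widehat L_{h,x}=L_{h,x}$ and
$$\widehat L_{\ell-1,x}=\langle\widehat L_{\ell,\pi_{\ell,1}(x)},\dots,\widehat L_{\ell,\pi_{\ell,q}(x)}\rangle.$$
Define $\widehat R$ in the same way from $R$ and $\rho$. The *check* of $x$ is $(\widehat L_{0,x},\widehat R_{0,x})$. It is a nested conjunction of the signals of the $P$ routes from $x$.

5. *Outputs.* Output $j$ is the conjunction of key $j$ and the checks of all indices in its block.

The set $U$ consists of all these terms and their subterms. The listed queries are the outputs of stage $t$.

Stage 0 has size $O(N)$ by (3), and each later stage has size $O(Nqh+Nr)$. The total is $O(N\lambda^6)$, which is at most $n$ for large $n$.

**Lemma 3.** *Every output of stage $t$ has $\mathrm{dag}\le(7\lambda)^tW$.*

*Proof.* An output of stage 0 needs $W$ equalities. To prove an output of stage $i$, first prove the $r$ outputs that form its key. For each $x$ in the block, two equalities then give $L_{0,x}=R_{0,x}$. For each nonempty word $w$ of length $\ell\le h$, two more give $L_{\ell,\pi_w(x)}=R_{\ell,\rho_w(x)}$ from the corresponding equation for its prefix. The checks and the output follow by congruence.

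The stage itself contributes at most $2s_i(1+q+\dots+q^h)\le4W$ equalities. By induction, an output of stage $i$ needs at most $(r+4)^iW\le(7\lambda)^iW$. ∎

### D. What a Sparse C-graph Can Prove

Fix $H$ with $|H|\le Kn$. Within a stage, *layer $\ell$* consists of the constants $L_{\ell,x}$ and $R_{\ell,x}$ and the terms equated with them in steps 2 and 3. The *anchor* of such a term is the unique constant it is equated with, and a constant is its own anchor. Every equality or congruence edge with one end in a layer has its other end in that layer.

A route of a stage is *stored* if some edge of $H$ has ends whose anchors are the two terms of the route's signal.

**Lemma 4.** *Fix $S\subseteq E$ and a stage $i\ge1$. Let $I$ be the union of the blocks of the keys that hold under $\sim_{S,H}$. If the signal of a route from $I$ holds, then that route is stored or touches a route from $I$.*

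*Proof.* Let $G_\ell$ be the graph on the constants of layer $\ell$ with edges $\{L_{\ell,\pi_w(x)},R_{\ell,\rho_w(x)}\}$ for $x\in I$ and $w\in[q]^\ell$. We show by induction on $\ell$ that related terms of layer $\ell$ have anchors in the same component of $G_\ell$. Equalities preserve anchors, so it suffices to consider active edges.

In layer 0, a congruence edge has the form $\{g_x(p),g_x(p')\}$. It is active only if $x\in I$, and then its anchors are adjacent in $G_0$.

In layer $\ell\ge1$, an active edge has the form $\{f_{\ell,a}(c),f_{\ell,a}(c')\}$. By induction, the constants $c$ and $c'$ are connected in $G_{\ell-1}$. The map sending $c$ to the anchor of $f_{\ell,a}(c)$ takes edges of $G_{\ell-1}$ to edges of $G_\ell$. So the two anchors are connected in $G_\ell$.

Now suppose the route touches no route from $I$. Its two constants then form a whole component of $G_h$. Since its signal holds, they are joined by a path of equalities and active edges, and every term on that path is anchored at one of the two. The anchor changes somewhere along the path, necessarily on an edge of $H$. So the route is stored. ∎

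We next set aside the outputs that $H$ may have made cheap. The following definitions proceed stage by stage and do not depend on $S$. No output of stage 0 is *exceptional*. In stage $i\ge1$:

- A key is *exceptional* if at least half of the entries of its list are exceptional outputs. Let $X_i$ be the union of the blocks of these keys.
- A route is *spoiled* if it is stored, starts in $X_i$, or touches a route from $X_i$.
- An index is *spoiled* if at least half of its routes are spoiled.
- An output is *exceptional* if at least half of the indices in its block are spoiled.

Keys and outputs that are not exceptional are *ordinary*. If key $j$ is exceptional, then so is output $j$.

**Lemma 5.** *At most $Q_i/8$ outputs of stage $i$ are exceptional.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. We have $X_1=\emptyset$. For $i\ge2$, Lemma 2 shows that at most $Q_{i-1}/8$ keys are exceptional. By (2),
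$$|X_i|\le\frac{Ns_i}{8s_{i-1}}\le\frac{N}{4D}.$$
The routes from $X_i$ have at most $|X_i|P$ ends on each side, and each such end belongs to $P$ routes. Together with Lemma 1(i), this bounds the number of spoiled routes by
$$Kn+2P^2+2|X_i|P^2.$$
Since $K\le P/\lambda^8$ and $P\le D/\lambda^9\le n/\lambda^9$, each summand is $O(NP/\lambda)$. For large $n$ the total is at most $NP/100$. So at most $N/50$ indices are spoiled, and at most $N/(25s_i)$ outputs are exceptional. As $Q_i\ge N/(2s_i)$, this is at most $Q_i/8$. ∎

**Lemma 6.** *Every ordinary output of stage $t$ has $\mathrm{dag}_H\ge WF/8^t$.*

*Proof.* Let $|S|<WF/8^t$, and let $a_i$ be the number of ordinary outputs of stage $i$ that hold under $\sim_{S,H}$. An output of stage 0 holds only if $S$ contains its whole path. Hence $a_0<F/8^t\le Q_0/8$.

We claim that $a_i\le2a_{i-1}/s_i$ for $1\le i\le t$. By induction and (2), we may assume $a_{i-1}\le a_0\le Q_0/8\le Q_{i-1}/8$.

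If an ordinary key of stage $i$ holds, then more than half of its entries are ordinary outputs that hold. By Lemma 2, there are at most $a_{i-1}$ such keys. Let $I'$ be the union of their blocks. By (3),
$$|I'|P\le Q_0s_1P\le N/(100\lambda).$$
So, by Lemma 1(ii), at most $a_{i-1}$ indices are crowded in $I'$.

Now take an ordinary output of stage $i$ that holds. Its key holds and is ordinary, so its block lies in $I'$. More than $s_i/2$ indices of the block are unspoiled. Let $x$ be one of them. The check of $x$ holds, so the signals of all its routes hold.

By Lemma 4, each unspoiled route from $x$ touches a route from $I'\cup X_i$. Being unspoiled, it must touch a route from $I'$. More than half of the routes from $x$ are unspoiled, so $x$ is crowded in $I'$. Blocks are disjoint, and thus $a_is_i/2\le a_{i-1}$, as claimed.

It follows from (2) that $a_t\le2^ta_0/F<1$. No ordinary output of stage $t$ holds. ∎

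*Proof of Theorem 2.* By Lemma 5, at least $7/8$ of the listed queries are ordinary. By Lemmas 3 and 6, each of these satisfies
$$\frac{\mathrm{dag}_H}{\mathrm{dag}}\ge\frac{F}{(56\lambda)^t}\ge\frac{F}{\lambda^{2t}}=n^{t/(t+1)}(K\lambda^{25})^{-t/2}.\qquad∎$$

## V. A Matching Choice of Congruence Edges

We now prove Theorem 1(b). The parameters of Section IV are no longer in force.

Fix an instance of size at most $n$, and write $\Phi=\Phi(n,K)$ and $B=n/\Phi\ge1$. If $K\lambda^7\ge n$, we store every congruence edge. So assume $K\lambda^7<n$, which gives $\Phi\ge\sqrt{n/K}\ge8\lambda$. The definition of $\Phi$ gives $B^{t+1}\le nK^{t(t+1)/2}$ for every $t\ge0$, that is,
$$\prod_{i=1}^{t}\frac{B}{K^i}\le\Phi. \tag{4}$$

We treat each scale $k\in\{1,2,4,\dots,2^\lambda\}$ separately. For each, we store $O(K\lambda^5n)$ edges such that
$$\mathrm{dag}(u,v)\le k\quad\Longrightarrow\quad\mathrm{dag}_H(u,v)\le k\Phi/2. \tag{5}$$
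Every query has $k/2<\mathrm{dag}\le k$ at some scale. The union of these edge sets therefore has stretch at most $\Phi$, and its size is $O(K\lambda^6n)\le K\lambda^7n$. From now on, fix $k$ and consider only queries with $\mathrm{dag}\le k$.

### A. A Shared Set of Equalities

Start with $S^*=\emptyset$. As long as adding some set of at most $k$ equalities would reduce the number of classes of $\equiv_{S^*}$ by at least $4B$, add that set to $S^*$. This happens at most $n/(4B)$ times, so
$$|S^*|\le k\Phi/4.$$
Run congruence closure on $S^*$, and store the fewer than $n$ congruence edges along which it merges classes. Now $\sim_{S^*,H}$ equals $\equiv_{S^*}$.

We call the classes of this relation *vertices*, and write $[u]$ for the vertex of $u$. A pair of vertices has *price* at most $c$ if it holds under $\sim_{S^*\cup S,H}$ for some $S$ with $|S|\le c$. Prices can only fall as $H$ grows. To prove (5), it suffices to give $([u],[v])$ price at most $k\Phi/4$ for every query with $[u]\ne[v]$.

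**Lemma 7.** *For each such query, there are a set $S$ of at most $k$ equalities and a list of fewer than $13B\lambda$ pairs of vertices, called* lines, *that ends with $([u],[v])$. Each line is given by an equality of $S$, or follows from at most four earlier lines, its* premises, *by transitivity or by one congruence edge.*

*Proof.* Choose $S$ with $|S|\le k$ and $u\equiv_Sv$. Continue congruence closure from $\equiv_{S^*}$ with the equalities of $S$. By the choice of $S^*$, it performs fewer than $4B$ merges, which involve fewer than $8B$ vertices.

Give each current class a representative vertex. We maintain a line from every other vertex of the class to its representative. Pairs with equal ends are omitted.

When two classes merge along an edge $\{z,z'\}$, append the line $([z],[z'])$. If this is a congruence edge, the premises are the lines from the vertices of its at most four arguments to their representatives.

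Suppose the class of $z$ has no more vertices than the class of $z'$. Keep the representative of the latter. For each vertex $y$ in the former, append the line from $y$ to its new representative. It follows by transitivity along the path from $y$ to its old representative, to $[z]$, to $[z']$, and then to the new representative.

Finally, append $([u],[v])$, which has at most two premises. A vertex changes representative at most $\lambda$ times, so the list has fewer than $4B+8B\lambda+1\le13B\lambda$ lines. ∎

Fix one such list for each query.

### B. Reusing Stored Lines

We maintain a graph $\Lambda$ on the vertices, whose edges are lines of known price. To *insert* a query into $\Lambda$, scan its list in order, and add a line as an edge whenever its ends are currently at distance greater than $2\lambda$. The lines that this would add are the query's *$\Lambda$-novel* lines.

A graph built by insertions has no cycle of length at most $2\lambda$, so it has fewer than $2n$ edges. Otherwise it would contain a subgraph of minimum degree three, in which a ball of radius $\lambda$ would have more than $2^\lambda\ge n$ vertices. This is the greedy spanner argument of [8].

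**Lemma 8.** *Suppose every edge of $\Lambda$ has price at most $c$. Suppose a query has at most $R$ lines that are $\Lambda$-novel, and $H$ contains the congruence edges that these lines use. Then every line of the query has price at most $k+2\lambda(4R+1)c$.*

*Proof.* For each line $e$, choose a path of length at most $2\lambda$ between its ends, made of edges of $\Lambda$ and novel lines no later than $e$. Such a path exists by the insertion rule.

Fix a target line. Collect the edges of $\Lambda$ on its path and on the paths of all premises of novel lines. There are at most $2\lambda(4R+1)$ of them. Let $S'$ consist of the query's set $S$ and, for each collected edge, a set of at most $c$ equalities witnessing its price.

Every novel line holds under $\sim_{S^*\cup S',H}$, by induction along the list. Indeed, its premises hold because their paths consist of collected edges and earlier novel lines. Any equality or congruence edge that it uses is available. The target line then holds by its own path. ∎

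### C. Choosing Edges in Rounds

Put
$$R_i=\frac{13B\lambda}{(K\lambda^4)^i},$$
and let $T$ be the least index with $R_T\le1$. Then $1\le T\le\lambda$. Figure 1 gives the construction.

```
graph[0] = empty graph on the vertices
for i in 1..T:
  current = copy of graph[i-1]
  while some query has at least R[i] current-novel lines:
    add to H the congruence edges of its graph[i-1]-novel lines
    insert the query into current
  graph[i] = current
```

*Fig. 1. Selecting congruence edges at one scale. The text writes $\Lambda_i$ for `graph[i]`. Progress is measured against the current graph, but proofs use only the previous round's graph. Prices therefore compound only once per round.*

For each $i$, every query has fewer than $R_i$ lines that are $\Lambda_i$-novel. For $i=0$ this is Lemma 7, and for $i\ge1$ it is the exit condition of the loop.

***Number of Edges.*** Each iteration of round $i$ adds at least $R_i$ edges to the current graph, so the round has at most $2n/R_i$ iterations. Each iteration stores fewer than $R_{i-1}$ congruence edges. A round thus stores at most $2K\lambda^4n$ edges, and the whole scale stores $O(K\lambda^5n)$.

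***Prices.*** Let $c_0=0$ and $c_i=k+2\lambda(4R_{i-1}+1)c_{i-1}$. By Lemma 8 and induction, every edge of $\Lambda_i$ has price at most $c_i$. We have $c_1=k$. For $1\le i<T$ we have $R_i>1$ and $c_i\ge k$, so for large $n$,
$$c_{i+1}\le12\lambda R_i\,c_i\le\frac{156}{\lambda^2}\cdot\frac{B}{K^i}\,c_i\le\frac1{8\lambda}\cdot\frac{B}{K^i}\,c_i.$$
If $T\ge2$, then (4) gives $c_T\le k\Phi/(8\lambda)$. If $T=1$, the same bound follows from $\Phi\ge8\lambda$.

Since $R_T\le1$, no query has a $\Lambda_T$-novel line. In particular, $[u]$ and $[v]$ are within distance $2\lambda$ in $\Lambda_T$. Their price is at most $2\lambda c_T\le k\Phi/4$. This proves (5), and with it Theorem 1(b). ∎

## VI. The Trade-off at Particular Budgets

### A. Polynomial Budgets

**Corollary 1.** *For fixed $0<\beta<1$, the value $\sigma(n,n^{1+\beta})$ is within a polylogarithmic factor of $n^{\gamma(\beta)}$.*

*Proof.* We have $\Phi(n,n^\beta)=n^{\gamma(\beta)}$. Apply Theorem 1(a) with $K=n^\beta$ and Theorem 1(b) with $K=n^\beta/\lambda^7$. By (1), the maximizing $t$ is bounded in terms of $\beta$. A polylogarithmic change in $K$ therefore changes $\Phi$ by a polylogarithmic factor. ∎

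| Congruence edges $m$ | Stages $t$ | Optimal stretch |
|---|---|---|
| $n^{4/3}$ to $n^2$ | 1 | $n/m^{1/2}$ |
| $n^{7/6}$ to $n^{4/3}$ | 2 | $n^{5/3}/m$ |
| $n^{11/10}$ to $n^{7/6}$ | 3 | $n^{9/4}/m^{3/2}$ |
| $n^{16/15}$ to $n^{11/10}$ | 4 | $n^{14/5}/m^{2}$ |

*Table I. The first four pieces of the trade-off, up to polylogarithmic factors. Piece $t$ covers $\frac{2}{(t+1)(t+2)}\le\beta\le\frac{2}{t(t+1)}$.*

The term $t=1$ of Theorem 1(a) shows that a budget $m\ge n$ guarantees stretch $\alpha$ only if $m\ge n^2/(\alpha^2\lambda^{25})$. Polylogarithmic stretch thus requires $n^2/\mathrm{polylog}\,n$ edges in the worst case.

### B. Near-Linear Budgets

**Corollary 2.** *We have $\sigma(n,10n)\ge n/2^{O(\sqrt{\log n\log\log n})}$. For every fixed $c\ge8$,*
$$\sigma(n,n\lambda^c)=n/2^{\Theta(\sqrt{\log n\log\log n})}.$$

*Proof.* With logarithms to base two,
$$\log\frac{n}{\Phi(n,K)}=\min_{t\ge0}\left(\frac{\log n}{t+1}+\frac{t\log K}{2}\right)=\sqrt{2\log n\log K}-O(\log K).$$
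The lower estimate is the inequality of arithmetic and geometric means. The upper estimate takes $t+1=\lceil\sqrt{2\log n/\log K}\,\rceil$. Now apply Theorem 1(a) with $K=10$ and with $K=\lambda^c$, and Theorem 1(b) with $K=\lambda^{c-7}$. ∎

The limit in [1] is ten congruence edges per input equality, which is at most $10n$ in our notation. If those edges are fixed before the query, Corollary 2 applies to all three extraction methods of [1]. Choosing the edges at random does not help. By Theorem 2 and averaging, some fixed query suffers the loss with probability at least $7/8$.

## VII. Conclusion and Future Work

We determined the worst-case trade-off between the number of congruence edges in a c-graph and the DAG size of the proofs it contains, up to a polylogarithmic factor in the number of edges. With linearly many edges chosen before the query, the best possible guarantee is $n^{1-o(1)}$. The result is asymptotic and concerns constructed instances, so it is consistent with the good performance that [1] and [6] observe on benchmarks.

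The lower bound covers proofs that stay inside the stored graph. It does not cover procedures that create new edges after seeing the query, such as a proof reduction pass that reruns congruence closure. Our hard instances use a binary symbol, and we do not know the trade-off when every symbol has arity at most one. Finally, the construction in Section V needs a near-optimal proof of every query. It remains to identify natural classes of e-graphs on which few edges suffice and can be found quickly.
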